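# On a short proof of the exact radius of convergence for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros stated a necessary and sufficient condition for the convergence of Newton's method on a class of operators between Banach spaces. The class is defined by bounds on the derivatives of orders $2,\dots,m$ at the solution and by a center-Lipschitz condition on the $m$th derivative. We obtain sufficiency from one integral estimate, without estimating any inverse. We also prove necessity, for which the original paper gives no argument, by means of an explicit polynomial operator on $\ell^1$. Necessity concerns the whole class, and can fail if only real scalar equations are admitted.

*2020 Mathematics Subject Classification*: 65J15, 47J25.

*Key words and phrases*: Newton's method, Banach space, radius of convergence, affine contraction, polynomial operator.

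## 1. Introduction

Let $E_1,E_2$ be Banach spaces and let $D\subseteq E_1$ be open and convex. Consider an operator $F:D\to E_2$ of class $C^m$, $m\ge2$, and a solution $x^*$ of

$$F(x)=0. \tag{1}$$

We ask how far from $x^*$ one may start Newton's method

$$x_{n+1}=G(x_n)\quad(n\ge0),\qquad G(x)=x-F'(x)^{-1}F(x). \tag{2}$$

For Lipschitz continuous $F'$ the answer goes back to Rheinboldt [6] and to Traub and Woźniakowski [8], with an affine invariant version by Ypma [10]. Argyros [1, Theorem 1] placed the hypotheses on higher derivatives. He stated that (2) converges for all operators of the resulting class $T$ if and only if $\|x_0-x^*\|<\min\{\alpha,\delta_0\}$, in the notation recalled below.

His proof of sufficiency estimates $F'(x)^{-1}$ in one lemma and the linearization error in a second. A third lemma combines them into a rational majorant, which is then compared with the identity. The shortest alternative that we know is to bound $F''$ and follow Wang [9] or Ferreira [4], [5]; see also [3] for a related local result. This avoids the iterated integrals of [1], but still uses the two estimates, the interval on which the inverse is controlled, and an analysis of the quotient.

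Here one estimate replaces these steps. It gives both the existence of the Newton iterate and the decrease of the error, and its right-hand side contains the very polynomial that defines $\delta_0$. The devices behind it are known. The bound on $F''$ occurs in [1, Lemma 1] and is reproved below. Newton iterates are obtained as fixed points of contractions in work on generalized equations [2]. Invertibility is deduced from an affine self-mapping property in verified computation [7].

Necessity is not proved in [1], and we know of no later proof for the class $T$. The usual extremal example for the classes of [4], [5], [9] is the odd extension of a scalar majorant. It does not belong to $T$, because its second derivative jumps at the solution. We use instead a polynomial operator whose Newton iterates run along the coordinate axes of $\ell^1$. Only elementary calculus in Banach spaces, the Neumann series and the contraction principle are needed.

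## 2. Convergence analysis

Fix an integer $m\ge2$ and numbers $\alpha>0$, $\alpha_2>0$, $\alpha_3,\dots,\alpha_{m+1}\ge0$. Write $U(x,r)$ for the open ball. The class $T$ of [1] consists of the operators $F$ as above, between any Banach spaces, with the following properties: $U(x^*,\alpha)\subseteq D$; the point $x^*$ is the only solution of (1) in this ball; $F'(x^*)$ is invertible; and

$$\|F'(x^*)^{-1}F^{(i)}(x^*)\|\le\alpha_i\qquad(2\le i\le m), \tag{3}$$

$$\|F'(x^*)^{-1}[F^{(m)}(x)-F^{(m)}(x^*)]\|\le\alpha_{m+1}\|x-x^*\|\qquad(x\in U(x^*,\alpha)). \tag{4}$$

Put

$$p(t)=\sum_{i=2}^{m+1}\frac{\alpha_i}{i!}t^i,\qquad q(t)=\sum_{i=2}^{m+1}\frac{(2i-1)\alpha_i}{i!}t^{i-1}, \tag{5}$$

so that $tq(t)=2tp'(t)-p(t)$. On $[0,\infty)$ the function $q$ increases strictly from $0$ to $\infty$. Let $\delta_0$ be the positive solution of $q(t)=1$. This is the $\delta_0$ of [1, (27)–(28)].

The first lemma treats one Newton step.

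**LEMMA 1.** *If $F\in T$ and $r=\|x-x^*\|<\min\{\alpha,\delta_0\}$, then $F'(x)$ is invertible and $\|G(x)-x^*\|\le q(r)r$.*

*Proof.* Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$ only translates the iteration, so assume $x^*=0$ and $F'(0)=I$. The case $r=0$ is trivial. Let $r>0$ and write $x=ru$ with $\|u\|=1$. Then

$$\|F^{(i)}(tu)\|\le p^{(i)}(t)\qquad(0\le t\le r,\ 2\le i\le m). \tag{6}$$

Indeed, for $i=m$ this follows from (3) and (4). It passes from $i+1$ to $i$ by integration, since $\|F^{(i)}(0)\|\le\alpha_i=p^{(i)}(0)$.

For any $y\in E_1$, the function $t\mapsto F(tu)+F'(tu)(y-tu)$ equals $y$ at $t=0$ and has derivative $F''(tu)(u,y-tu)$. Hence

$$\Phi(y):=y-F(x)-F'(x)(y-x)=\int_0^rF''(tu)(u,tu-y)\,dt. \tag{7}$$

For $\|y\|\le r$ we obtain

$$\|\Phi(y)\|\le\int_0^rp''(t)(t+r)\,dt=2rp'(r)-p(r)=q(r)r. \tag{8}$$

Since $\Phi(y)-\Phi(-y)=2(I-F'(x))y$, estimate (8) also gives $\|I-F'(x)\|\le q(r)<1$. Thus $F'(x)$ is invertible, and $\Phi$ is a contraction of the ball $\|y\|\le r$ into itself. By the definition of $\Phi$, its fixed point is $G(x)$. Now apply (8) to $y=G(x)$. ∎

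The second lemma shows that the error need not decrease at all once $r$ reaches $\delta_0$. Let $e_0,e_1,\dots$ be the unit coordinate vectors of $\ell^1$.

**LEMMA 2.** *For every $r\ge\delta_0$ there is a polynomial operator $F:\ell^1\to\ell^1$ in $T$, with $x^*=0$, such that $G(re_n)=re_{n+1}$ for all $n\ge0$.*

*Proof.* Dividing $\alpha_2,\dots,\alpha_{m+1}$ by $q(r)\ge1$ can only shrink $T$, so assume $q(r)=1$. For $x=(\xi_0,\xi_1,\dots)\in\ell^1$ define

$$F(x)_0=\xi_0,\qquad F(x)_{n+1}=\xi_{n+1}+p(\xi_n)-p'(\xi_n)\xi_{n+1}\quad(n\ge0). \tag{9}$$

If $F(x)=0$, then $\xi_0,\xi_1,\dots$ vanish in turn, since $p(0)=p'(0)=0$. So $0$ is the only zero.

To check (3) and (4), define a symmetric $i$-linear operator $B_i$, $i\ge2$, on tuples of coordinate vectors. Its value is $e_{n+1}$ at $(e_n,\dots,e_n)$, is $-e_{n+1}$ at each of the $i$ rearrangements of $(e_n,\dots,e_n,e_{n+1})$, and is $0$ at all other tuples. These values have norm at most $1$, so expansion in coordinates extends $B_i$ to $\ell^1$ with $\|B_i\|\le1$. Formula (9) says that

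$$F(x)=x+\sum_{i=2}^{m+1}\frac{\alpha_i}{i!}B_i(x,\dots,x). \tag{10}$$

Therefore $F'(0)=I$, $F^{(i)}(0)=\alpha_iB_i$ for $2\le i\le m$, and

$$F^{(m)}(x)-F^{(m)}(0)=\alpha_{m+1}B_{m+1}(x,\cdot,\dots,\cdot).$$

Thus $F\in T$.

Let $x=re_n$. By (10) and (5), $\|F'(x)-I\|\le p'(r)<q(r)=1$, so $F'(x)$ is invertible. From (9) we read off

$$F(x)=re_n+p(r)e_{n+1},\quad F'(x)e_n=e_n+p'(r)e_{n+1},\quad F'(x)e_{n+1}=(1-p'(r))e_{n+1}.$$

Consequently,

$$F(x)+F'(x)(re_{n+1}-x)=[r+p(r)-2rp'(r)]e_{n+1}=r[1-q(r)]e_{n+1}=0,$$

that is, $G(x)=re_{n+1}$. ∎

We can now prove [1, Theorem 1].

**THEOREM 1.** *Let $r\ge0$. The sequence (2) is well defined and converges to $x^*$, for all $F\in T$ and all $x_0\in E_1$ with $\|x_0-x^*\|=r$, if and only if*

$$r<\min\{\alpha,\delta_0\}. \tag{11}$$

*The equivalence also holds if only $E_1=E_2=\ell^1$ is admitted.*

*Proof.* Assume (11). By Lemma 1, the monotonicity of $q$ and induction, all iterates exist and $\|x_n-x^*\|\le q(r)^nr\to0$.

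If $r\ge\delta_0$, Lemma 2 gives iterates that stay at distance $r$ from $x^*$. If $r\ge\alpha$, the identity on $D=U(0,\alpha)\subset\ell^1$ belongs to $T$ and is not defined at $x_0$. ∎

**REMARK 1.** No information on the rate is lost. Since $q(t)/t$ is nondecreasing, Lemma 1 yields, under (11),

$$\|x_n-x^*\|\le q(r)^{2^n-1}r.$$

Moreover, taking $y=G(x)$ in (7) gives $(1-p'(r))\|G(x)-x^*\|\le rp'(r)-p(r)$. This is the estimate [1, (22)] on the ball of convergence.

**REMARK 2.** The statement in [1] does not say whether the spaces are fixed. Sufficiency holds for every pair of spaces, whereas necessity does not (Example 1 below). There is, however, a single space in which the equivalence holds for each individual pair $x^*,x_0$, namely $E=\ell^1(\Gamma)$ with $\Gamma$ uncountable.

Only the case $x^*=0$, $\|x_0\|=r\ge\delta_0$ needs an argument. Put $v_0=x_0/r$, and choose distinct unit coordinate vectors $v_1,v_2,\dots$ outside the countable support of $x_0$. Define $J:\ell^1\to E$ by $Je_n=v_n$. Take a norming functional of $x_0$ with the same support as $x_0$. Together with the coordinate functionals of $v_1,v_2,\dots$, it defines $P:E\to\ell^1$, and we have $PJ=I$ and $\|P\|=\|J\|=1$. With $F$ from Lemma 2, the operator $J\circ F\circ P+(I-JP)$ is the direct sum of a copy of $F$ and the identity on $\ker P$. It belongs to $T$, and its Newton iterates from $x_0$ are $rv_n$.

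## 3. Applications

We first compare the real line with $\ell^1$ in the simplest case.

**EXAMPLE 1.** Let $m=2$, $\alpha=\alpha_2=1$ and $\alpha_3=0$, so that $\delta_0=2/3$. The operator (9) becomes

$$F(x)=\left(\xi_0,\ \xi_1+\tfrac12\xi_0^2-\xi_0\xi_1,\ \xi_2+\tfrac12\xi_1^2-\xi_1\xi_2,\ \dots\right).$$

Here $F'(0)=I$, the derivative has Lipschitz constant $1$, and Newton's method does not converge from $\frac23e_0$. Thus the classical radius $2/3$ of [6], [8] cannot be enlarged even for quadratic operators on $\ell^1$.

For $E_1=E_2=\mathbb R$, a member of $T$ normalized as in Lemma 1 equals $x+ax^2/2$ on $(-1,1)$, with $|a|\le1$. Hence

$$G(x)=\frac{ax}{2(1+ax)}\,x.$$

Let $|x_0|=2/3$. If $ax_0\ne-2/3$, then $|x_1|<2/3$. If $ax_0=-2/3$, then $x_1=-x_0$, and so $|x_2|<2/3$. In both cases Theorem 1 gives convergence. For these parameters, therefore, no real scalar equation could replace the operator of Lemma 2.

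Finally, we deduce the variant [1, Theorem 2], in which the constants are normalized at the starting point.

**THEOREM 2.** *Let $F\in T$ and $r=\|x_0-x^*\|<b\le\alpha$, and let $F'(x_0)$ be invertible. Suppose that (3) and (4) hold on $U(x^*,b)$ with $F'(x_0)^{-1}$ in place of $F'(x^*)^{-1}$ and with constants $\bar\alpha_i\ge0$. Define $\bar p,\bar q$ from these constants by (5). If $\bar q(r)<1$, then (2) is well defined and converges to $x^*$.*

*Proof.* We may assume $r>0$, $x^*=0$, $F'(x_0)=I$ and, after a small increase, $\bar\alpha_2>0$. Put $a=\bar p'(r)$ and $c=\bar p'(r)-\bar p(r)/r$, so that $a,c\ge0$ and $a+c=\bar q(r)<1$. Write $x_0=ru$. The proof of (6) applies with $\bar p$ and gives

$$\|I-F'(0)\|\le a,\qquad\|x_1\|=\left\|\int_0^rtF''(tu)(u,u)\,dt\right\|\le cr<b.$$

Hence $\|F'(0)^{-1}\|\le1/(1-a)$, and $F$ lies in the class with radius $b$ and constants $\bar\alpha_i/(1-a)$. The function $q$ of that class is $\bar q/(1-a)$. Since $\bar q(cr)\le c\,\bar q(r)<1-a$, Theorem 1 applies to the starting point $x_1$. ∎
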